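\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\aopt}{\tilde{a}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Cost of Beating the Average Episode \\ in the Combinatorial Multi-Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the energy management version of the \emph{Combinatorial Multi-Bandit Problem}, each of~$n$ actors applies one of~$k$ actions and returns a random load curve over~$H$ time slots. The reward is the minimum of the aggregated curve. For independent curves with values in~$[-1,1]$, planning with the average curves has regret at most~$\Gamma=\sqrt{2n\ln H}$. We ask how much computation is needed to do better.
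For large populations we give an algorithm with regret~$\epsilon\Gamma$ whose running time is~$k^{O(\epsilon^{-3}\log H)}$ times a polynomial. We also show that the slightest constant-factor improvement is about as expensive. Regret~$(1-\epsilon)\Gamma$ is out of reach in polynomial time under the planted clique hypothesis, and it needs time~$Z^{(\log Z)^{1-o(1)}}$ on inputs of length~$Z$ unless 3SAT with~$\nu$ clauses can be solved in time~$2^{\nu^{1-\Omega(1)}}$. Without any hypothesis, we prove that optimizing over~$N$ recombined sample episodes improves on~$\Gamma$ only when~$N$ reaches the order~$n\log k/\log H$.
\end{abstract}

\section{Introduction}

Consider a management unit that has promised to reduce the load of a network throughout a time interval. It sends one instruction to each of many consumers, each consumer responds with a random load reduction curve, and the unit is rewarded for the smallest total reduction within the interval. Jacobs, Schmidt, Nicolas and Sch\"ulke~\cite{jacobs20} introduced this task as the main application of their Combinatorial Multi-Bandit Problem.

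They proposed two ways to turn the collected curves into a decision. The \emph{Single Episode (SE)} algorithm replaces the curves of each action by their average and solves the resulting deterministic problem. Since the reward is nonlinear, SE remains suboptimal however much data it has. The \emph{Multi Episode (ME)} algorithm addresses this by recombining the curves into~$N$ sample episodes and maximizing the average reward over them. In the experiments of~\cite{jacobs20} the two performed about equally well.

This raises the question of what it takes to improve on the single average episode. With~$n$ independent consumers and~$H$ time slots, SE loses at most~$\Gamma=\sqrt{2n\ln H}$ per episode, so this is all that can be gained from modeling the fluctuations. To gain it, an algorithm has to choose actions whose fluctuations are harmless in combination. The decision then affects the covariance of the aggregated curve, and the objective is not concave in that covariance.

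\paragraph{Our contribution}

We show that, in the worst case over large populations, recovering one percent of~$\Gamma$ and recovering ninety-nine percent of it both take quasi-polynomial time. Definitions and two comparison inequalities are given in Section~\ref{sec:definition}. In Section~\ref{sec:lowerbound} we prove that it is hard to tell whether the fluctuations can be made to cost at most~$\epsilon\Gamma$ or cost at least~$(1-\epsilon)\Gamma$ under every assignment (Theorem~\ref{thm:reduction} and Corollary~\ref{cor:hard}). Under standard hypotheses, SE is therefore optimal among polynomial-time algorithms, including the constant~$\sqrt2$. This holds already when the number~$k$ of actions equals~$H$.

In Section~\ref{sec:algorithms} we give an algorithm with regret~$\epsilon\Gamma$ for all~$n\ge C\epsilon^{-6}H\ln H$ (Theorem~\ref{thm:pe}). It solves~$k^{O(\epsilon^{-3}\log H)}$ linear programs per run, so it is polynomial when~$k$ or~$H$ is bounded. In the same section we determine, up to a constant factor, how many sample episodes ME needs before its guarantee is better than that of SE (Theorem~\ref{thm:me}). Section~\ref{sec:learning} transfers the results to unknown distributions. There, polynomially many episodes contain enough information to beat~$\Gamma$, while a learner with polynomial time per episode needs quasi-polynomially many, under the same hypothesis on 3SAT.

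\paragraph{Related work}

The authors of~\cite{jacobs20} prove that their deterministic problem is NP-hard to solve exactly, and they give no upper bound on the regret of SE or ME. The loss of SE is known in stochastic programming as the value of the stochastic solution~\cite{birge82}. Combinatorial bandits whose reward depends on entire distributions were studied by Chen et al.~\cite{chen16}, whose general results assume an oracle for the planning problem.

Among the closest planning problems is stochastic load balancing, for which constant-factor approximations are known~\cite{gupta18,ibrahimpur20}. There a job loads a single machine, and a constant factor permits an error of order~$n$ in a large population. Expected maxima of Gaussian vectors have been evaluated in~\cite{meka15}, optimized for two coordinates in~\cite{bergman21}, and maximized under a variance budget in~\cite{paesleme25}. We know of no earlier algorithm or hardness result at the scale~$\sqrt{n\log H}$ for choosing among random vectors. Upper bounds for sample average approximation go back to~\cite{kleywegt02}, and tight bounds for integer variables, independent samples and general Lipschitz objectives are given in~\cite{cheng26}. Our lower bound for ME concerns one fixed objective, and episodes that reproduce all means exactly.

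Several of our techniques are borrowed. Enumerating the choices of a small random sample is due to~\cite{arora99}; see also~\cite{lipton03}. Quasi-polynomial lower bounds have been derived from free games~\cite{aaronson14,babichenko16,golowich26} and from planted cliques~\cite{hazan11}. Lemma~\ref{lem:cover} adapts the argument for testing satisfiability of dense constraint systems~\cite{goldreich98,alon03}. The main new step is the encoding of a game into covariances, which turns any constant gap into the largest possible one.

\section{Problem definition and notation}
\label{sec:definition}

An \emph{instance} has~$n$ actors, $k\ge2$ actions per actor and~$H\ge2$ slots. For each actor~$i$ and action~$j$ it contains a finite nonempty multiset~$S(i,j)$ of curves in~$[-1,1]^H$, called the \emph{sample set}. We write~$Z$ for the length of the input. Under an \emph{assignment}~$a=(a^1,\ldots,a^n)$ the curves~$l^1,\ldots,l^n$ are independent, and~$l^i$ is uniform on~$S(i,a^i)$. The expected reward and the \emph{regret} of~$a$ are
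$$
F(a)=\EE\min_{h=1\ldots H}\sum_{i=1}^n l^i_h \ , \qquad \rho(a)=F(\aopt)-F(a)\ ,
$$
where~$\aopt$ maximizes~$F$. The regret of a randomized algorithm is the expected regret of its output. Maximizing~$F$ is the problem that ME approximates in each episode. We return to unknown distributions in Section~\ref{sec:learning}.

Let~$\mu(i,j)$ be the mean of a uniform curve~$l$ from~$S(i,j)$, and let~$d_{ij}(h,h')\in[0,4]$ be the variance of~$l_h-l_{h'}$. A \emph{fractional assignment} is a matrix~$b\ge0$ with~$\sum_j b_{ij}=1$ for all~$i$. We put
$$
\mu(b)=\sum_{i,j}b_{ij}\,\mu(i,j)\ ,\qquad D_b(h,h')=\sum_{i,j}b_{ij}\,d_{ij}(h,h')\ ,
$$
and we identify assignments with 0/1 matrices. Inequalities between such functions of~$(h,h')$ are meant for all~$h\ne h'$.

We use two standard facts throughout. A sum of martingale differences whose conditional ranges have lengths~$c_t$ is subgaussian with variance proxy~$\sum_t c_t^2/4$. The maximum of~$m$ centered subgaussian variables with proxy~$\sigma^2$ has expectation at most~$\sigma\sqrt{2\ln m}$. Moreover, the expected maximum~$G(m)$ of~$m$ independent standard normal variables is~$(1-o(1))\sqrt{2\ln m}$.

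\paragraph{Noise vectors}

A \emph{noise vector} is a sum of at most~$n$ independent centered random vectors in~$\mathbb{R}^H$, each coordinate of which ranges in an interval of length~$2$. For any centered random vector~$X$ define
$$
\varphi_X(\mu)=\EE\min_h(\mu_h+X_h)\ ,\qquad D_X(h,h')=\mathrm{Var}(X_h-X_{h'})\ .
$$
The function~$\varphi_X$ is 1-Lipschitz in the maximum norm. The centered total load~$X_a$ of an assignment is a noise vector with~$D_{X_a}=D_a$ and~$F(a)=\varphi_{X_a}(\mu(a))$. By Jensen's inequality and the facts above, every noise vector satisfies
\begin{equation}
\label{eq:sandwich}
\min_h\mu_h-\Gamma\le\varphi_X(\mu)\le\min_h\mu_h\ ,\qquad \Gamma:=\sqrt{2n\ln H}\ .
\end{equation}

\begin{lemma}
\label{lem:compare}
There is an absolute constant~$C_0$ such that the following holds for~$\zeta=C_0(\ln^4H/n)^{1/6}$ and all noise vectors~$X,Y$.

(a) If~$\delta>0$ and~$D_X\le(1+\delta)D_Y+2\delta^2n$, then~$\varphi_X(\mu)\ge\varphi_Y(\mu)-(2\delta+2\zeta)\Gamma$ for all~$\mu$.

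(b) If~$\theta\in[0,1]$ and~$D_X\ge2\theta n$ on all pairs from some set of~$H'$ slots, then~$\varphi_X(0)\le-\theta\sqrt n\,G(H')+\zeta\Gamma$.
\end{lemma}

\paragraph{Proof}
Let~$X'$ be centered Gaussian with the covariance of~$X$. We first show~$|\varphi_X-\varphi_{X'}|\le\zeta\Gamma$ by Lindeberg's method with a soft minimum, as in~\cite{chatterjee06,cck13}. The function~$\psi(y)=-\beta^{-1}\ln\sum_he^{-\beta y_h}$ lies between~$\min_hy_h-\beta^{-1}\ln H$ and~$\min_hy_h$. Its third derivative in direction~$v$ is, up to sign, $\beta^2$ times a third central moment of the entries of~$v$, hence at most~$8\beta^2\|v\|_\infty^3$ in absolute value. Replace the summands of~$X$ one at a time by Gaussian vectors with the same covariances. Both kinds of summands have~$\EE\|\cdot\|_\infty^3=O(\ln^{3/2}H)$, and the Taylor terms up to order two cancel. The total error is~$\beta^{-1}\ln H+O(n\beta^2\ln^{3/2}H)$. For~$\beta=n^{-1/3}\ln^{-1/6}H$ this is~$O(n^{1/3}\ln^{7/6}H)$, as required.

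The Sudakov--Fernique inequality~\cite[Theorem~2.2.3]{adler07} states that centered Gaussian vectors with~$D_{X'}\le D_U$ satisfy~$\varphi_{X'}(\mu)\ge\varphi_U(\mu)$ for all~$\mu$. Let~$\xi$ be an independent standard Gaussian vector. For (a), let~$Y'$ be the Gaussian version of~$Y$ and take~$U=\sqrt{1+\delta}\,Y'+\delta\sqrt n\,\xi$. Then
$$
\varphi_U(\mu)\ge\varphi_{Y'}(\mu)+(\sqrt{1+\delta}-1)\,\EE\min_hY'_h+\delta\sqrt n\,\EE\min_h\xi_h\ge\varphi_{Y'}(\mu)-2\delta\Gamma\ .
$$
For (b), restrict~$X'$ to the~$H'$ slots, which can only increase the minimum. Then compare it with~$\sqrt{\theta n}\,\xi$ and use~$\sqrt\theta\ge\theta$.
\done

\paragraph{Single Episode algorithm}

SE outputs an assignment that maximizes~$\min_h\mu_h(a)$. By Equation~\ref{eq:sandwich} its regret is at most~$\Gamma$. Although this maximization is NP-hard, large populations make it easy to approximate, by a classical argument~\cite{aubin76}. The fractional assignments with a prescribed mean curve form a polytope with one equation per actor and~$H$ further equations. So at any vertex at most~$H$ actors are fractional. Take such a vertex for an optimum of the linear relaxation, and let each actor draw its action independently from its row. This loses at most~$\sqrt{2H\ln H}$ in expectation. Hence regret~$(1+\sqrt{H/n})\,\Gamma$ is attainable in polynomial time.

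\section{Lower bound on the running time}
\label{sec:lowerbound}

A \emph{free game} has~$q$ rows and~$q$ columns. Each row and each column has its own nonempty set of \emph{labels}, with~$\Lambda$ labels in total, and some pairs of a row label and a column label are in \emph{conflict}. A \emph{labeling} selects one label for every row and column. The game is \emph{satisfiable} if some labeling has no conflict. It is \emph{$\kappa$-unsatisfiable} if every labeling has conflicts in at least~$\kappa q^2$ cells.

In our reduction each label carries a random pattern over the slots, and each action uses a constant number of labels. If all actors together use few labels, then the slots fall into few classes with identical load, and the minimum over the slots is harmless. If they use many labels, then almost all slots become nearly uncorrelated. The first lemma shows that an unsatisfiable game forces the use of many labels.

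For positive integers~$P$ and~$w$, a \emph{test} is a sequence of~$Pw$ rows, divided into~$P$ batches of~$w$, followed by~$w$ columns. Repetitions are allowed. An \emph{answer} selects a label for each entry of the test, with no conflict among the selected labels.

\begin{lemma}
\label{lem:cover}
Let~$P\ge4L/\kappa$ and~$(P+1)P^Pe^{-\kappa w/4}\le\eta$. In a $\kappa$-unsatisfiable game, for every set~$\cL$ of at most~$Lq$ labels, at most a fraction~$\eta$ of the tests have an answer that uses only labels from~$\cL$.
\end{lemma}

\paragraph{Proof}
Given a labeling~$\beta$ of the columns, call a row \emph{$\beta$-bad} if each of its labels conflicts with~$\beta$ in at least~$\kappa q/2$ columns. At least~$\kappa q/2$ rows are $\beta$-bad, since otherwise~$\beta$ extends to a labeling with fewer than~$\kappa q^2$ conflicts. Call a row \emph{short} if it has at most~$P$ labels in~$\cL$. At most~$\kappa q/4$ rows are not short, so at least~$\kappa q/4$ rows are both short and $\beta$-bad.

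For a sequence~$\sigma$ of row labels, let~$\cL_\sigma$ consist of the column labels in~$\cL$ that conflict with no member of~$\sigma$. Call~$\sigma$ \emph{dead} if at least~$\kappa q/4$ columns have no label in~$\cL_\sigma$, and \emph{live} otherwise. For live~$\sigma$ fix a column labeling~$\beta_\sigma$ that uses labels from~$\cL_\sigma$ wherever possible. Every label~$\lambda$ of a $\beta_\sigma$-bad row then satisfies
\begin{equation}
\label{eq:drop}
|\cL_{\sigma\lambda}|\le|\cL_\sigma|-\kappa q/4\ .
\end{equation}

Draw a uniform test and grow a tree from the empty sequence. At a live node~$\sigma$ of depth~$j$, take the first short $\beta_\sigma$-bad row in batch~$j+1$, and add the child~$\sigma\lambda$ for each label~$\lambda\in\cL$ of that row. By Equation~\ref{eq:drop} all nodes of depth~$P$ are dead. A live node \emph{fails} if its batch contains no such row. A dead node~$\sigma$ \emph{fails} if all~$w$ columns of the test have a label in~$\cL_\sigma$. There are at most~$P^j$ nodes of depth~$j$, and they are determined by the first~$j$ batches. Given these batches, each of them fails with probability at most~$e^{-\kappa w/4}$. So with probability at least~$1-\eta$ no node fails.

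In that case an answer within~$\cL$ would define a path from the root to a dead node~$\sigma$. Some column of the test has no label in~$\cL_\sigma$, so the answer would contain a conflict. This is impossible.
\done

Next, draw for every label~$\lambda$ and slot~$h$ an independent uniform \emph{pattern}~$u_\lambda(h)\in\mathbb{F}_2^r$. For weights~$p$ on the labels, let~$A_p(h,h')$ be the total weight of the labels with~$u_\lambda(h)=u_\lambda(h')$. The actors will be able to choose~$p$ after seeing the patterns, so we need a statement about all~$p$ at once.

\begin{lemma}
\label{lem:patterns}
Let~$2^{-r}\le\eta$ and~$\Lambda\le H$, and let~$M$ be an integer with~$2\eta^2M\ge3\ln H$. With probability at least~$1-1/H$ the following holds. For all weights~$p\in[0,1/M]^\Lambda$ of sum at most~$1$, there is a set of at least~$H/(1+2M/\eta)$ slots on whose pairs~$A_p\le3\eta$.
\end{lemma}

\paragraph{Proof}
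The admissible weights form a polytope. Its vertices have weight~$1/M$ on at most~$M$ labels and weight~$0$ elsewhere, so at most~$H^M$ vertices are nonzero. Fix such a vertex~$p$, and call slot~$h$ \emph{close} if~$A_p(h,h')>2\eta$ for some~$h'<h$. Given the patterns of all earlier slots, Hoeffding's inequality bounds the probability of this event by~$He^{-2\eta^2M}\le H^{-2}$. So more than~$M$ slots are close with probability at most~$H^{M+1}H^{-2(M+1)}$. By a union bound, with probability at least~$1-1/H$ every vertex has at most~$M$ close slots, and thus satisfies
$$
\sum_{h<h'}\max\{0,\ A_p(h,h')-2\eta\}\le MH\ .
$$
The left side is convex in~$p$, so the inequality extends to the polytope. Hence the pairs with~$A_p>3\eta$ form a graph of average degree at most~$2M/\eta$. Tur\'an's theorem gives the required independent set.
\done

\begin{theorem}
\label{thm:reduction}
Fix~$\epsilon,\kappa\in(0,1)$. There is a randomized algorithm that, given a free game, runs in time~$(2^q\Lambda)^{O(1)}$ and either correctly reports that the game is not satisfiable or outputs an instance with the following properties. It has~$k=H$, $n\ge H^2$, sample sets of constant size and~$\mu(i,j)=0$ for all~$i,j$. Moreover:

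(a) if the game is satisfiable, then~$F(a)\ge-\epsilon\Gamma$ for some assignment~$a$;

(b) if the game is $\kappa$-unsatisfiable, then with probability at least~$1-1/H$ every assignment has~$F(a)\le-(1-\epsilon)\Gamma$.
\end{theorem}

\paragraph{Proof}
Choose the constants
$$
\eta=\frac\epsilon6\ ,\quad r=\Bigl\lceil\log_2\frac1\eta\Bigr\rceil\ ,\quad B=\Bigl\lceil\frac{2r}{\eta^2}\Bigr\rceil\ ,\quad L=\Bigl\lceil\frac{2B}{\eta^2}\Bigr\rceil\ ,\quad P=\Bigl\lceil\frac{4L}{\kappa}\Bigr\rceil\ .
$$
Take~$w$ as in Lemma~\ref{lem:cover}, and let~$W=(P+1)w$ be the length of a test.

Replacing every row and column by~$t$ copies, each with its own copies of the labels, preserves satisfiability. It also preserves $\kappa$-unsatisfiability, as one sees by keeping a random copy of each row and column. Take~$t$ to be the maximum of~$\lceil2W\log_2\Lambda/q\rceil$ and a large constant. The new number of rows is~$O(q+\log\Lambda)$. After this step we may assume that~$\Lambda^W\le2^q$ and that~$q$ exceeds any given constant.

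Put~$k=H=2^{Bq}$, $M=Lq$ and~$n=Mq^WH^2$, and draw the patterns. Each of the~$q^W$ tests is given to the same number of actors. If some test has no answer, report that the game is not satisfiable. Otherwise the actions of an actor are the answers to its test. There are at most~$\Lambda^W\le k$ of them, and we repeat one to obtain exactly~$k$. For an answer~$(\lambda_1,\ldots,\lambda_W)$ let~$U(h)=(u_{\lambda_1}(h),\ldots,u_{\lambda_W}(h))\in\mathbb{F}_2^{rW}$. Its sample set consists of the curves
$$
h\mapsto(-1)^{z_0+\langle z,U(h)\rangle}\ ,\qquad z_0\in\mathbb{F}_2\ ,\ z\in\mathbb{F}_2^{rW}\ .
$$
A uniform curve from this set has mean zero. Its covariance between~$h$ and~$h'$ is~$1$ if~$U(h)=U(h')$ and~$0$ otherwise. The construction takes time~$2^{O(q)}$.

For (a), let all actors answer according to one labeling without conflicts. The total load in slot~$h$ then depends on~$h$ only through the patterns of~$2q$ labels. The reward is therefore a minimum of at most~$2^{2qr}$ centered subgaussian variables with proxy~$n$. This gives~$F(a)\ge-\sqrt{2r/B}\,\Gamma\ge-\eta\Gamma$.

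For (b), the hypotheses of Lemma~\ref{lem:patterns} hold, and we assume its conclusion. Let~$a$ be any assignment. Give every label the capacity~$n/M$. Go through the actors, and charge each one to a label of its action that is not yet full, if there is one. At most~$M$ labels become full, and an uncharged actor uses only full labels. By Lemma~\ref{lem:cover} at most~$\eta n$ actors are uncharged.

Let~$np_\lambda$ be the number of actors charged to~$\lambda$, so that~$p$ is admissible in Lemma~\ref{lem:patterns}. An actor charged to~$\lambda$ contributes to the covariance of two slots only if their $\lambda$-patterns agree. So the total loads in~$h$ and~$h'$ have variance~$n$ and covariance at most~$n(\eta+A_p(h,h'))$. It follows that~$D_a\ge2(1-4\eta)n$ on a set of~$H'\ge H/(1+2M/\eta)$ slots. Since~$M=O(\log H)$ and~$q$ is large, we have~$\sqrt n\,G(H')\ge(1-\eta)\Gamma$ and~$\zeta\le\eta$. Lemma~\ref{lem:compare}(b) yields
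$$
F(a)\le-(1-4\eta)(1-\eta)\Gamma+\eta\Gamma\le-(1-6\eta)\Gamma\ .
$$
\done

\begin{corollary}
\label{cor:hard}
Fix~$\epsilon\in(0,1)$ and a nondecreasing function~$f\ge1$. Suppose that a randomized algorithm with running time~$Z^{f(Z)}$ has regret at most~$(1-\epsilon)\Gamma$ on all instances with~$k=H$ and~$n\ge H^2$. Then, for some constant~$C$, there are bounded-error algorithms that

(a) distinguish the random graph~$G(v,1/2)$ from the same graph with a randomly planted clique of size~$\lceil v^{1/3}\rceil$ in time~$v^{Cf(v^C)}$;

(b) decide 3SAT with~$\nu$ clauses in time~$Y^{Cf(Y)}$, where~$Y=2^{\sqrt\nu\,(\log\nu)^C}$.
\end{corollary}

\paragraph{Proof}
Apply Theorem~\ref{thm:reduction} with~$\epsilon/8$. By Markov's inequality, one run of the algorithm has regret at most~$(1-\epsilon/2)\Gamma$ with probability at least~$\epsilon/2$. For a satisfiable game, one of~$O(1/\epsilon)$ runs thus finds~$a$ with~$F(a)\ge-(1-3\epsilon/8)\Gamma$, with probability at least~$0.99$. For a $\kappa$-unsatisfiable game, with high probability all values are at most~$-(1-\epsilon/8)\Gamma$. Polynomially many simulated episodes estimate~$F(a)$ within~$\epsilon\Gamma/10$ and separate the two cases. It remains to construct the games.

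For (a), split the vertices evenly into~$2q$ parts with~$q=\lceil17\ln v\rceil$. The parts are the rows and columns, their vertices are the labels, and nonadjacent vertices conflict. With high probability a planted clique meets all parts, and then the game is satisfiable. In~$G(v,1/2)$ a fixed labeling has fewer than~$q^2/4$ conflicts with probability at most~$e^{-q^2/8}$. There are at most~$v^{2q}$ labelings, so the game is $\frac14$-unsatisfiable with high probability. Here~$2^q\Lambda=v^{O(1)}$.

For (b), we use the PCP theorem of Dinur~\cite{dinur07} with the degree reduction of~\cite{papa91}. For some constants~$\gamma,\Delta>0$, it maps the formula in polynomial time to a 3CNF formula with~$m\le\nu(\log\nu)^{O(1)}$ clauses in which every variable occurs at most~$\Delta$ times. Satisfiability is preserved. If the original formula is unsatisfiable, then every truth assignment violates at least~$\gamma m$ of the new clauses.

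Let~$q=\lceil\sqrt m\rceil$. Send every clause to a random row and every variable to a random column. Let~$e_{xy}$ count the occurrences of variables of column~$y$ in clauses of row~$x$. There are at most~$3m$ occurrences. Two different ones fall into the same cell with probability~$1/q$ if they share a clause or a variable, and with probability~$1/q^2$ otherwise. Hence~$\EE\sum e_{xy}^2\le3(\Delta+7)m$. By the Markov and Chernoff inequalities, with probability~$0.9-o(1)$ we have~$\sum e_{xy}^2\le30(\Delta+7)m$ and no row or column receives more than~$6q$ items. We redraw until both conditions hold.

The labels of a column are the truth assignments to its variables. The labels of a row are the truth assignments to the variables of its clauses that satisfy all these clauses; if there is none, we reject. Two labels conflict if they disagree on a variable. Thus~$\Lambda=2^{O(q)}$, and a satisfiable formula gives a satisfiable game. For an unsatisfiable formula, the column labels of any labeling violate at least~$\gamma m$ clauses, and each of these has an occurrence in a cell with a conflict. By the Cauchy--Schwarz inequality there are at least~$(\gamma m)^2/\sum e_{xy}^2=\Omega(q^2)$ such cells.
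\done

In particular, a polynomial running time would refute the planted clique hypothesis, and running time~$Z^{o(\log Z)}$ would detect planted cliques in time~$v^{o(\log v)}$. Running time~$Z^{(\log Z)^{1-\delta}}$ for a fixed~$\delta\in(0,1)$ would solve 3SAT in time~$2^{O(\nu^{1-\delta/3})}$. We do not use the Exponential Time Hypothesis, whose refutation has recently been reported~\cite{mit26,ring26}. The assumption that no such~$\delta$ exists for 3SAT is compatible with~$2^{o(\nu)}$-time algorithms, and it is of the kind put forward as a replacement in~\cite{mit26}.

\section{Algorithms with many sample episodes}
\label{sec:algorithms}

\paragraph{Algorithmic framework}

By Lemma~\ref{lem:compare}, the fluctuations of an assignment matter essentially only through the variances~$D_a$, and these can be estimated from~$O(\log H)$ random actors. Our \emph{Proxy Episode (PE)} algorithm guesses the optimal actions of such a sample and uses copies of the sampled actors to generate the noise of its sample episodes. This noise does not depend on the assignment being optimized, so the optimizer cannot fit the assignment to it. Linear constraints ensure that the true noise of the assignment is not much worse.

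Fix~$\delta\in(0,1)$, and assume~$n\ge C_1\delta^{-6}H\ln H$ for a large absolute constant~$C_1$. Then~$\zeta\le\delta$ and~$\delta\Gamma\ge2$. We use the Chernoff bound in the following form. If~$Q$ is a sum of independent variables with values in~$[0,c]$ and~$t>0$, then
\begin{equation}
\label{eq:chernoff}
\max\Bigl\{\PP\bigl(Q>(1+\delta)\EE Q+t\bigr),\ \PP\bigl(\EE Q>(1+\delta)Q+t\bigr)\Bigr\}\le e^{-\delta t/(2c)}\ .
\end{equation}
Both bounds follow from~$\EE e^{xQ/c}\le\exp((e^x-1)\EE Q/c)$, with~$x=\delta/2$ and~$x=-\delta$ respectively.

\paragraph{Optimization module}

Let~$s=\lceil40\delta^{-3}\ln H\rceil$ and~$m=\lfloor n/s\rfloor$. Draw actors~$i_1,\ldots,i_s$ independently and uniformly. A \emph{guess}~$\sigma=(\sigma_1,\ldots,\sigma_s)$ specifies an action for each of them. Its \emph{proxy noise}~$Y_\sigma$ is the sum of~$m$ centered uniform curves from each of the sets~$S(i_r,\sigma_r)$, all drawn independently. It is a noise vector with
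$$
D_\sigma:=D_{Y_\sigma}=m\sum_{r=1}^sd_{i_r\sigma_r}\ .
$$
For each of the~$k^s$ guesses, draw independent copies~$Y^1,\ldots,Y^N$ of~$Y_\sigma$, where~$N=\lceil\delta^{-2}\ln(2k^s(2n+1)^H)/\ln H\rceil$, and solve the linear program
\begin{equation}
\label{eq:lp}
\begin{aligned}
\mathrm{maximize}\ \ &\frac1N\sum_{t=1}^NM_t\\
\mathrm{subject\ to}\ \ &\mu_h(b)+Y^t_h\ge M_t&&\text{for all }h,t\\
&D_b(h,h')\le(1+\delta)D_\sigma(h,h')+2\delta^2n&&\text{for all }h\ne h'\\
&b\text{ is a fractional assignment.}
\end{aligned}
\end{equation}
The module returns the guess with the largest optimal value, together with an optimal~$b$. If all programs are infeasible, it returns an arbitrary solution.

\paragraph{Rounding}

Rounding all actors independently could change the mean curve by an amount of order~$\Gamma$. Moving to an arbitrary vertex first could ruin the variances. We therefore move to random vertices within small groups.

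\begin{lemma}
\label{lem:round}
From a fractional assignment~$b$ one can draw in polynomial time an assignment~$a$ that, with probability at least~$3/4$, satisfies
$$
\|\mu(a)-\mu(b)\|_\infty\le16\delta\Gamma\qquad\text{and}\qquad D_a\le(1+\delta)D_b+\delta^2n\ .
$$
\end{lemma}

\paragraph{Proof}
Split the actors into~$\lceil n/g\rceil$ groups of size at most~$g=\lceil H/\delta^2\rceil$. For each group consider the polytope of its fractional assignments that have the same total mean curve as under~$b$. Write the restriction of~$b$ as a convex combination of vertices, by the constructive form of Carath\'eodory's theorem, and draw a vertex accordingly. Do this independently for all groups. Then let each actor draw its action independently from its new row.

At most~$H\lceil n/g\rceil\le2\delta^2n$ actors are fractional before the last step. So, given the vertices, every coordinate of~$\mu(a)-\mu(b)$ is centered and subgaussian with proxy~$2\delta^2n$. Thus~$\EE\|\mu(a)-\mu(b)\|_\infty\le\sqrt{4\delta^2n\ln(2H)}\le2\delta\Gamma$, and the first inequality fails with probability at most~$1/8$.

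Each~$D_a(h,h')$ has expectation~$D_b(h,h')$ and is a sum of independent group contributions in~$[0,4g]$. By Equation~\ref{eq:chernoff}, the second inequality fails with probability at most~$H^2e^{-\delta^3n/(8g)}\le H^{-3}\le1/8$.
\done

\paragraph{Proxy Episode algorithm}

A \emph{run} of PE calls the optimization module and rounds its output. PE performs~$\lceil2\log_2n\rceil$ independent runs, estimates their rewards by simulation, and outputs the assignment with the best estimate.

\begin{theorem}
\label{thm:pe}
There is an absolute constant~$C$ such that, for every~$\epsilon\in(0,1)$ and every instance with~$n\ge C\epsilon^{-6}H\ln H$, PE with~$\delta=\epsilon/100$ has regret at most~$\epsilon\Gamma$ and running time~$k^{O(\epsilon^{-3}\ln H)}\poly(Z)$.
\end{theorem}

\paragraph{Proof}
The running time is clear. Consider one run, and let~$\tilde\sigma$ be the guess that agrees with~$\aopt$. Each~$D_{\tilde\sigma}(h,h')$ is a sum of independent terms in~$[0,4n/s]$. Its expectation~$(ms/n)D_{\aopt}(h,h')$ lies between~$D_{\aopt}(h,h')-4s$ and~$D_{\aopt}(h,h')$, and~$4s\le\delta^2n$. By Equation~\ref{eq:chernoff}, except with probability~$H^2e^{-\delta^3s/8}\le1/8$,
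\begin{equation}
\label{eq:guess}
D_{\aopt}\le(1+\delta)D_{\tilde\sigma}+2\delta^2n\qquad\text{and}\qquad D_{\tilde\sigma}\le(1+\delta)D_{\aopt}+\delta^2n\ .
\end{equation}

Write~$\varphi_\sigma=\varphi_{Y_\sigma}$, and let~$\hat\varphi_\sigma(\mu)=\frac1N\sum_t\min_h(\mu_h+Y_h^t)$ be its estimate. The estimate depends on at most~$nN$ independent curves, each of which can change it by at most~$2/N$. So its error is subgaussian with proxy~$n/N$. By the choice of~$N$, the largest absolute error over all guesses and all integer points of~$[-n,n]^H$ has expectation at most~$\delta\Gamma$. Both functions are 1-Lipschitz. Hence, except with probability~$1/8$,
\begin{equation}
\label{eq:uniform}
|\hat\varphi_\sigma(\mu)-\varphi_\sigma(\mu)|\le8\delta\Gamma+1\qquad\text{for all }\sigma\text{ and all }\mu\in[-n,n]^H\ .
\end{equation}

With probability at least~$1/2$, Equations~\ref{eq:guess} and~\ref{eq:uniform} hold and the rounding succeeds. Let~$(\sigma,b)$ be the output of the module and~$a$ the rounded assignment. By Equation~\ref{eq:guess}, $\aopt$ is feasible in Program~\ref{eq:lp} for~$\tilde\sigma$, so~$\hat\varphi_\sigma(\mu(b))\ge\hat\varphi_{\tilde\sigma}(\mu(\aopt))$. The constraints on~$b$ and Lemma~\ref{lem:round} give~$D_a\le(1+3\delta)D_\sigma+5\delta^2n$. We apply Lemma~\ref{lem:compare}(a) with~$3\delta$ in the second line below and with~$\delta$ in the last:
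\begin{align*}
F(a)&\ge\varphi_{X_a}(\mu(b))-16\delta\Gamma\\
&\ge\varphi_\sigma(\mu(b))-(22\delta+2\zeta)\Gamma\\
&\ge\varphi_{\tilde\sigma}(\mu(\aopt))-(38\delta+2\zeta)\Gamma-2\\
&\ge F(\aopt)-(40\delta+4\zeta)\Gamma-2\ .
\end{align*}
Thus~$\rho(a)\le45\delta\Gamma$.

Except with probability~$n^{-2}$ some run achieves this bound. Polynomially many simulated episodes estimate all rewards within~$\epsilon\Gamma/10$, again except with probability~$n^{-2}$. Since no assignment has regret above~$2n$, the regret of PE is at most~$0.65\,\epsilon\Gamma+4/n\le\epsilon\Gamma$.
\done

For large~$H$ the instances in Corollary~\ref{cor:hard} satisfy the population condition of Theorem~\ref{thm:pe}, and PE solves them in time~$Z^{O(\log Z)}$ for fixed~$\epsilon$. So the two results bound the complexity of the same problem.

\paragraph{Multi Episode algorithm}

The episodes of ME in~\cite{jacobs20} are built as follows. Independently for each~$(i,j)$, list~$S(i,j)$ repeatedly in fresh random orders, and put the $t$-th curve of the list into episode~$t$. Let~$F_N(a)$ be the average reward of~$a$ over the first~$N$ episodes. We grant ME unlimited time, so it outputs an exact maximizer of~$F_N$.

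The weakness of ME is that the actors can cancel each other's noise in the particular episodes that were drawn. The next lemma quantifies this with a greedy balancing argument in the style of~\cite{spencer77}.

\begin{lemma}
\label{lem:balance}
Let each of~$g$ actors have~$k-1\ge2$ vectors, all independent and uniform on~$\{-1,1\}^m$. If~$\theta\in(0,1)$ and~$\max\{1,2m/\ln k\}\le\theta^3g$, then one vector per actor can be selected so that their sum~$V$ satisfies~$\EE\|V\|_1\le6m\sqrt{\theta g}$.
\end{lemma}

\paragraph{Proof}
Let~$r=\min\{m,\lfloor\log_2(k-1)\rfloor\}$. Since~$\lfloor\log_2(k-1)\rfloor\ge\frac12\ln k$, we have~$m/r\le\theta^3g$. Split the coordinates into~$r$ blocks of size at most~$2m/r$.

Let~$V_i$ be the sum after~$i$ selections, and condition on it. On each block, the inner product of~$V_i$ with a vector of the next actor has a uniform sign that is independent of its magnitude; we toss a coin if the product is zero. Select the first vector~$\xi$ with the largest number of negative signs. As~$k-1\ge2^r$, all its signs are negative with probability at least~$1-1/e$. By symmetry each of its signs has expectation at most~$-(1-2/e)<-1/4$. The selection is independent of the magnitudes. By Khintchine's inequality~\cite{szarek76}, the expected magnitude on a block is at least~$1/\sqrt2$ times the Euclidean norm of~$V_i$ on that block. Hence~$\EE\langle V_i,\xi\rangle\le-\frac18\sqrt{r/m}\,\|V_i\|_1$, and after removing the conditioning,
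$$
\EE\|V_{i+1}\|_2^2\le\EE\|V_i\|_2^2+m-\tfrac14\sqrt{r/m}\ \EE\|V_i\|_1\ .
$$
Summation gives~$\sum_{i<g}\EE\|V_i\|_1\le4gm\sqrt{m/r}$. So one of the last~$\lceil\theta g\rceil$ indices~$i<g$ has~$\EE\|V_i\|_1\le4m\sqrt{m/r}/\theta\le4m\sqrt{\theta g}$. Stop at this index, and let the remaining actors take their first vectors. There are at most~$2\theta g$ of them, and they add at most~$m\sqrt{2\theta g}$ in expectation.
\done

\begin{theorem}
\label{thm:me}
Let~$\epsilon\in(0,1)$.

(a) On every instance, ME has regret at most~$\epsilon\Gamma$ if~$N\ge4\epsilon^{-2}n\ln k/\ln H$.

(b) There are~$c,H_0>0$, depending only on~$\epsilon$, with the following property. For all~$n\ge H\ge H_0$ and~$k\ge3$ there is an instance on which SE, and ME with any even~$N\le c\,n\ln k/\ln H$, have regret at least~$(1-\epsilon)\Gamma$.
\end{theorem}

\paragraph{Proof}
Part (a) is the usual union bound~\cite{kleywegt02}. For fixed~$a$ we have~$\EE F_N(a)=F(a)$. Reveal the~$nN$ curves used by~$a$ one at a time. Two outcomes of a step can be coupled through a transposition, which changes~$F_N(a)$ by at most~$4/N$. So~$F_N(a)-F(a)$ is subgaussian with proxy~$4n/N$. The regret is at most~$\EE\max_a(F_N(a)-F(a))\le n\sqrt{8\ln k/N}$.

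For (b), let~$\eta=\epsilon/7$, $\theta=\eta^6/90$, $c=\theta^3\eta^2/10$ and~$J=\lceil4\eta^{-2}\ln H\rceil$. By Hoeffding's inequality for random signs, there are curves~$u_1,\ldots,u_J\in\{-1,1\}^H$ with~$\sum_pu_p(h)u_p(h')\le\eta J$ for all~$h\ne h'$. Split the actors evenly into~$J$ groups. An actor of group~$p$ has~$k-1$ \emph{noisy} actions, each with sample set~$\{u_p,-u_p\}$. It also has one \emph{safe} action, whose only curve is the constant~$-\eta\Gamma/n$. The assignment in which all actors are safe has reward~$-\eta\Gamma$.

Take~$H_0$ so large that~$J\le5\eta^{-2}\ln H$, $J\le\eta n$, $\zeta\le\eta$, $\sqrt n\,G(H)\ge(1-\eta)\Gamma$ and~$cn\ge\ln H$. An assignment with~$z$ safe actors has
$$
D_a\ge2\lfloor n/J\rfloor J(1-\eta)-4z\ge2n(1-2\eta-2z/n)\ .
$$
Lemma~\ref{lem:compare}(b), applied with the positive part of the last bracket, gives
\begin{equation}
\label{eq:truevalue}
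F(a)\le-(1-2\eta-2z/n)\sqrt n\,G(H)+\eta\Gamma\ .
\end{equation}
An algorithm with~$\EE z\le\eta n$ therefore has expected reward at most~$-(1-6\eta)\Gamma$, and regret at least~$(1-\epsilon)\Gamma$. SE chooses~$z=0$. It remains to bound~$\EE z$ for ME.

Let~$m=N/2$. In episodes~$2t-1$ and~$2t$, a noisy action in group~$p$ has the curves~$\xi_tu_p$ and~$-\xi_tu_p$. The vectors~$\xi\in\{-1,1\}^m$ of the different actors and actions are independent and uniform. Group~$p$ has~$g_p\ge\eta^2n/(10\ln H)$ actors, so Lemma~\ref{lem:balance} applies to it and yields a sum~$V_p$. The resulting assignment~$a'$ satisfies
$$
\EE F_N(a')\ge-\frac1m\sum_{p=1}^J\EE\|V_p\|_1\ge-6\sum_{p=1}^J\sqrt{\theta g_p}\ge-6\sqrt{\theta nJ}\ge-\eta^2\Gamma\ .
$$
On the other hand, the episodes reproduce all means exactly, so every assignment has~$F_N(a)\le-z\eta\Gamma/n$. The output of ME is at least as good as~$a'$ with respect to~$F_N$. Hence~$\EE z\le\eta n$.
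\done

ME thus needs a number of episodes that is linear in~$n$, whereas each linear program of PE uses~$O(\ln k+H\ln n)$ episodes for fixed~$\epsilon$.

\section{Learning unknown load distributions}
\label{sec:learning}

We now return to the bandit setting of~\cite{jacobs20}. Each actor and action has an unknown distribution on~$[-1,1]^H$, and curves are independent across actors and episodes. After each episode the learner sees the curves of all actors, which we assume to be given with~$O(\log n)$ bits per entry. The cumulative regret is~$R(T)=\sum_{t\le T}\rho(a_t)$. We call an action selection rule \emph{efficient} if its time per episode is polynomial in~$n,k,H$ and~$\log T$.

\begin{corollary}
\label{cor:learning}
Fix~$\epsilon\in(0,1)$, and let~$n\ge C\epsilon^{-6}H\ln H$ for a large absolute constant~$C$.

(a) An efficient rule has~$\EE R(T)\le(1+\epsilon)\Gamma T$ for all~$T\ge\poly(n,k)$.

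(b) A rule with unrestricted time has~$\EE R(T)\le\epsilon\Gamma T$ for all~$T\ge\poly(n,k)$.

(c) An efficient rule has~$\EE R(T)\le\epsilon\Gamma T$ for all~$T\ge k^{O(\epsilon^{-3}\ln H)}\poly(n,k)$.

Conversely, suppose that an efficient rule guarantees~$\EE R(T)\le(1-\epsilon)\Gamma T$ at a known horizon~$T\le(nkH)^{f(nkH)}$ whenever~$k=H$ and~$n\ge H^2$. Then both conclusions of Corollary~\ref{cor:hard} hold for~$f$.
\end{corollary}

\paragraph{Proof}
Let all actors apply each action~$m=\lceil128\epsilon^{-2}n\ln k/\ln H\rceil$ times, in parallel. This takes~$km$ episodes. Let~$\hat F$ be the objective of the instance formed by the observed curves. By independence, $\EE\hat F(a)=F(a)$ for each~$a$. The value~$\hat F(a)$ depends on~$nm$ curves, each of which can change it by at most~$2/m$. Hence
$$
\EE\max_a|\hat F(a)-F(a)|\le\sqrt{2(n/m)\ln(2k^n)}\le\epsilon\Gamma/8\ .
$$
For (a), commit to the output of the polynomial-time version of SE. For (b) and (c), commit to the output of PE with accuracy~$\epsilon/4$, and in (c) spread its computation over the episodes. The committed assignment has expected regret at most~$(1+\epsilon/2)\Gamma$ in the first case and~$\epsilon\Gamma/2$ in the others. If the commitment is made after~$T_0$ episodes, these cost at most~$2nT_0$. This is at most~$\epsilon\Gamma T/2$ once~$T\ge4nT_0/(\epsilon\Gamma)$.

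For the converse, simulate the rule on the given instance and output the assignment of a uniformly random episode. This has regret at most~$(1-\epsilon)\Gamma$ and takes time~$Z^{O(f(Z))}$.
\done

\section{Summary and open problems}

For independent actors and large populations, the average episode has worst-case regret~$(1+o(1))\sqrt{2n\ln H}$ as~$H$ grows. Any fixed fraction of this regret can be removed in quasi-polynomial time. Under the hypotheses of Section~\ref{sec:lowerbound} no fixed fraction can be removed in polynomial time, and under the hypothesis on 3SAT the exponent of our algorithm is optimal up to a factor~$(\log Z)^{o(1)}$. The Multi Episode algorithm starts to remove a fixed fraction at~$N=\Theta(n\ln k/\ln H)$.

Our hard instances rely on fluctuations that depend on the action. In the simulations of~\cite{jacobs20} the Gaussian fluctuations do not, so our lower bounds should not be read as an explanation of those experiments. When the centered curves of each actor have the same distribution for all its actions, all guesses of PE give the same proxy noise and PE runs in polynomial time.

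We do not know whether the factor~$\epsilon^{-3}$ in the exponent can be reduced to~$\epsilon^{-2}$. It also remains open what can be achieved for populations smaller than~$H$, where rounding the means already costs a constant fraction of~$\Gamma$ in our analysis.

\end{document}
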